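# ON UPDATING THE NESTED SUMS AND INFIMAL CONVOLUTIONS OF CONVEX PIECEWISE–LINEAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng and Luo extend a serially nested expression of sums and infimal convolutions at its outer end in $O(\log N)$ time per breakpoint, where $N$ is the total number of breakpoints. We study changes made inside the expression, allowing any polynomial amount of preprocessing. For data structures that form their output slopes by additions alone, we prove unconditionally that update cost $O(N^{2\theta-\epsilon})$ and query cost $O(N^{1-\theta-\epsilon})$ are incompatible, for all $0<\theta\le 1/2$ and $\epsilon>0$. In particular, a cost of $O(N^{2/3-\epsilon})$ per operation is impossible.

For arbitrary data structures, we assume that satisfiability of polynomial size Boolean formulas cannot be decided exponentially faster than by exhaustive search. We then obtain the same trade–off, provided that convolution with one fixed parabola is admitted at unit size. Without the parabola, we obtain the exponent $1/2$ for polynomially bounded integer data and $3/5$ for floating point data. A data structure for serial expressions shows that both $N^{2/3}$ trade–offs have the best possible exponents. The conditional bounds per operation carry over to network flow on series–parallel networks.

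**KEY WORDS:** Infimal convolution, dynamic data structure, lower bound, formula satisfiability, series–parallel graphs, network flow.

## 1 Introduction

When one variable of a Boolean or arithmetic expression changes, the expression need not be evaluated again from the start. Cohen and Tamassia [CoT95] restore its value in logarithmic time, and in this way they maintain maximum flows and shortest paths in series–parallel networks. Tseng and Luo [TsL90] studied expressions in which the variables are convex piecewise–linear functions and the operations are the sum and the infimal convolution. These describe minimum cost flows in the same networks.

For serial nesting, Tseng and Luo evaluate an expression with $N$ breakpoints in $O(N\log N)$ time, and they show that this is optimal for producing sorted output by comparisons. Booth and Tarjan [BoT93] obtained the same time bound for minimum cost maximum flow in every series–parallel network. The main tool of [TsL90], its Proposition 4.1, is already a dynamic result: a new outermost operation with one breakpoint is absorbed in $O(\log N)$ time. The analogy with Boolean expressions suggests that inner components might be changed just as cheaply.

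In this paper we show that the cost of such changes is polynomial, and in two settings we determine its exponent, which is $2/3$.

The first setting is that of *subtraction–free* data structures, a version of the semigroup model of range searching [Fre81]. Here our lower bound is unconditional (Proposition 4.1).

The second setting is that of arbitrary data structures, for expressions that may also contain convolutions with a fixed parabola. Here we assume that exhaustive search is essentially optimal for the satisfiability of polynomial size formulas (Proposition 6.1). Under the same assumption, but without the parabola, we obtain the exponent $1/2$ for polynomially bounded integers and $3/5$ for floating point numbers. We do not know whether these last two exponents are tight.

All the lower bounds hold for serial nesting, and therefore for arbitrary nesting. The matching upper bound (Proposition 7.1) is for serial nesting.

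The closest earlier lower bounds known to us concern general planar networks. Yu [Yu16] proved, in the cell probe model, that dynamic planar minimum cost flow with update time $o(\log N)$ needs query time $N^{1-o(1)}$. Abboud and Dahlgaard [AbD16] gave conditional bounds with exponent $1/2$ for shortest paths and weighted matching in grids, which have large treewidth. We know of no earlier polynomial lower bound for series–parallel networks.

Several customary hardness assumptions are no longer available. The 3SUM and APSP hypotheses are false [AlV26], and refutations of the Exponential Time Hypothesis have been announced (see [MIT26]). We therefore reduce from unrestricted formulas, as advocated in [AHVW16].

The difficulty in the proofs comes from convexity. A component can act as a lookup table only if the table is monotone, and repeated use of monotone tables drives the queries apart until they no longer share any breakpoints. We cancel this drift with few updates, placed according to van der Corput's sequence [Cor35]. We also borrow the counting argument for Boolean sums [Meh79], [Pip80], the idea of evaluating a formula in a few registers by undoing intermediate results [Bar89], [BeC92], and the enumeration of partial assignments by updates [AbV14].

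## 2 Problem Description

We abbreviate "convex piecewise–linear" to c. p. l. We write $g'(x)$ for the right slope of $g$ at $x$. It is $-\infty$ to the left of the effective domain, and $+\infty$ from the right endpoint of the domain onward. Logarithms are to base 2, and $[E]$ is 1 if the condition $E$ holds and 0 otherwise.

A *serial expression* defines a function $f=g_m$ by

$$g_1=f_1,\qquad g_i=f_i\oplus_i g_{i-1},\quad i=2,\dots,m,\tag{2.1}$$

where each $\oplus_i$ is either $+$ or the infimal convolution $\square$. The *components* $f_i$ are c. p. l. functions with bounded effective domain, specified by their breakpoints and slopes. The *size* $N$ is the total number of breakpoints. We assume throughout that $f$ is proper. [The strict alternation of $+$ and $\square$ used in [TsL90] can be restored by inserting neutral components.]

Let $Q$ be the piecewise–linear interpolant of $z(z+1)/2$ at the integers. An expression *with parabolas* has integer data and may also contain steps $g_i=Q\,\square\,g_{i-1}$, each of which contributes 1 to $N$. Parabolas are absent unless we say otherwise.

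We consider three operations.

* An *update* replaces a component that has one or two breakpoints by another with the same number.
* A *slope query* asks for $f'(x)$.
* A *comparison query* asks only whether $f'(x)>s$.

A data structure has *bounds* $(t_u,t_q)$ if, after preprocessing at cost $N^{O(1)}$, every sequence of $n_u$ updates and $n_q$ queries costs $O(n_ut_u+n_qt_q)$.

It is convenient to read an expression as a program, from the outside in. Let $h^\#(s)$ be the largest minimizer of $h(z)-sz$. The *run* from a point $(x,y)$ executes, for $i=m,\dots,1$, the instruction

$$\begin{aligned}y&\leftarrow y+f_i'(x)&&\text{if } i=1\text{ or }\oplus_i=+,\\ x&\leftarrow x-f_i^\#(-y)&&\text{otherwise.}\end{aligned}\tag{2.2}$$

It stops early if $y$ becomes infinite.

**Lemma 2.1** *We have $f'(x)>s$ if and only if the run from $(x,-s)$ ends with $y>0$.*

**Proof:** We show that each instruction preserves the truth value of $g_i'(x)+y>0$ as $i$ decreases.

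Suppose that $g_i=f_i+g_{i-1}$. If $f_i'(x)$ is finite, then $g_i'(x)=f_i'(x)+g_{i-1}'(x)$. If it is infinite, then $g_i'(x)$ has the same infinite value, because $g_i$ is proper.

Suppose that $g_i=f_i\,\square\,g_{i-1}$. For every function $g$ that occurs, $g'(x)>s$ is equivalent to $x\ge g^\#(s)$. Since $g_i^\#=f_i^\#+g_{i-1}^\#$, the condition $g_i'(x)>-y$ is equivalent to $g_{i-1}'(x-f_i^\#(-y))>-y$.

Finally, the instruction for $i=1$ replaces $y$ by $g_1'(x)+y$. **Q.E.D.**

We write $y\mathrel{+}=a$ for $y\leftarrow y+a$. Each instruction (2.2) has the form

$$y\mathrel{+}=\varphi(x)\qquad\text{or}\qquad x\mathrel{+}=\psi(y),\tag{2.3}$$

where $\varphi$ and $\psi$ are nondecreasing step functions, which we call *tables*. On integer points, a parabola gives the instruction $x\mathrel{+}=y$.

Conversely, every program of instructions (2.3) that has finite tables and ends with an addition to $y$ comes from an expression, whose size is proportional to the total number of steps. A right continuous table $\varphi$ is the right slope of a summand on an interval $[-U,U]$. A left continuous table $\psi$ comes from the component whose breakpoints are the negated values of $\psi$ and whose slopes are its negated thresholds. We take $U$ to be a power of two that exceeds every $|x|$ in the runs we use, and also the sum of the magnitudes of all values of the tables $\psi$. Then $f$ is proper and these runs do not stop early.

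An instruction that adds a constant is called a *switch*. Its constant can be changed by one update.

**Observation 2.2.** Lower some tables of a program pointwise, and run both programs from the same point. Then the state of the original run minus the state of the lowered run is nonnegative and nondecreasing in both coordinates. [Use induction: if $x\ge x^0$ and $\varphi\ge\varphi^0$, then $\varphi(x)\ge\varphi(x^0)\ge\varphi^0(x^0)$.]

## 3 A Family of Offsets

Our queries will be grouped into *rows* $j=0,\dots,J-1$, which are treated in this order. Our programs will consist of *rounds* $t=1,2,\dots$. In round $t$, we wish to displace row $j$ by a small offset with a prescribed residue. The next lemma allows us to do this with one table and one switch, and the switch changes at most once as $j$ goes through the rows.

**Lemma 3.1** *Let $J$ be a power of two and $P$ a positive integer. For each $t\ge1$, let a modulus $p_t\le P$ and integers $\rho_t(0),\dots,\rho_t(J-1)$ be given. Then there are integers $\pi_t$ and $d_t(j)$, with $d_0(j)=0$, such that for all $t\ge1$:*

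(a) $d_t(j)\equiv\rho_t(j)\pmod{p_t}$;

(b) $|d_t(j)|\le 2PJ\log J+P$;

(c) $G_t(j)=d_t(j)-d_{t-1}(j)+2PJ[j>\pi_t]$ *is strictly increasing in $j$.*

**Proof:** Obtain $\pi_t$ by reversing the $\log J$ binary digits of $(t-1)\bmod J$, and put

$$e_t(j)=\sum_{k=1}^t\bigl(j-J[j>\pi_k]\bigr).$$

Every complete period of $J$ terms sums to zero. The remaining values of $k-1$ split into at most $\log J$ dyadic intervals. On such an interval of length $2^r$, the $\pi_k$ run through one residue class modulo $J/2^r$ in $\{0,\dots,J-1\}$. The number of them below $j$ therefore differs from $2^rj/J$ by less than 1, and the interval contributes less than $J$ in magnitude. Hence $|e_t(j)|\le J\log J$.

Let $d_t(j)=2Pe_t(j)+r_t(j)$, where $r_t(j)\in\{0,\dots,P-1\}$ is chosen to satisfy (a) and $r_0(j)=0$. Then (b) holds. Moreover, $G_t(j)=2Pj+r_t(j)-r_{t-1}(j)$, which gives (c). **Q.E.D.**

## 4 An Unconditional Lower Bound for Subtraction–Free Data Structures

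A data structure for slope queries on real data is *subtraction–free* if every finite answer is formed by binary additions from slopes of present or past components. Stored sums may be reused. Only these additions are charged, and all computation that decides which numbers to add is free. [The slope updates (4.3)–(4.6) of [TsL90] are additions. That paper does take differences of slopes in its decomposition (2.5), but one can instead add each slope of a summand to the corresponding interval of pieces.]

**Proposition 4.1** *Let $0<\theta\le1/2$ and $\epsilon>0$. No subtraction–free data structure for serial expressions has bounds $(N^{2\theta-\epsilon},N^{1-\theta-\epsilon})$, even if it knows all the operations in advance.*

The choice $\theta=1/3$ excludes a cost of $O(N^{2/3-\epsilon})$ per operation. The choice $\theta=1/2$ shows that, if queries cost $O(N^{1/2-\epsilon})$, then an update cannot be polynomially cheaper than recomputing $f$. The proof occupies the next two subsections.

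### 4.1 The Expression

Let $a$ be large, and put $J=2^{\lfloor\theta a\rfloor}$ and $R=2^{\lceil(1-\theta)a\rceil}$, so that $J\le R$. The operations are divided into $W$ *phases* $w=0,\dots,W-1$, where $W\ge J$ and $W=2^{O(a)}$.

Put $\ell=\lceil\log(WR)\rceil+2$. Choose bits $b_t(w)$, for $1\le t\le R$ and $0\le w<W$, such that

$$\text{no }\ell\text{ distinct indices }w\text{ agree in }b_t(w)\text{ for }\ell\text{ values of }t.\tag{4.1}$$

Such bits exist, because random bits violate (4.1) with probability at most $(WR)^\ell2^{-\ell(\ell-1)}<1$. Let $b_0(w)=0$.

Apply Lemma 3.1 with $P=p_t=2$ and $\rho_t(j)=b_t(j)$. Put $C=15J\log J$ and $\Lambda=4R(C+1)$. For $1\le t\le R$ and integers $|c|\le C$, choose $\sigma_{t,c}\in(c,c+1)$ so that these numbers, together with 1, are linearly independent over the rationals.

In phase $w$ and row $j$, round $t$ of the program is as follows.

1. $x\mathrel{+}=2G_t(k)$, where $k\in\{0,\dots,J-1\}$ is nearest to $y/\Lambda$.
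2. (Switch) $x\mathrel{+}=b_t(w)-b_{t-1}(w)-8J[j>\pi_t]$.
3. $y\mathrel{+}=\sigma_{t,c}$, where $c$ is $\lfloor x\rfloor$ clipped to $[-C,C]$.

After round $R$ comes the switch $y\mathrel{+}=-\Lambda j$.

The tables are nondecreasing and do not depend on $w$ or $j$. The size is $N=\Theta(RC)=2^{a+o(a)}$, and all slopes other than the $\sigma_{t,c}$ are rational. Going through the rows of one phase takes $O(R+J)=O(R)$ updates. In each row we ask for $f'(4i)$, for $i=0,\dots,J-1$.

We claim that the answer to the query $(w,j,i)$ is

$$s^*=\sum_{t=1}^R\sigma_{t,c_t}-\Lambda j,\qquad\text{where } c_t=4i+2d_t(j)+b_t(w).\tag{4.2}$$

Note that $|c_t|\le C$. Start a run at $(4i,-s)$ with $|s-s^*|\le1$. By induction, its state after round $t$ is

$$x=c_t,\qquad y=\Lambda j-\sum_{k>t}\sigma_{k,c_k}+s^*-s.$$

Indeed, this $y$ is at distance less than $\Lambda/2$ from $\Lambda j$. Step 1 of the next round therefore selects $k=j$, and Steps 1 and 2 move $x$ to $c_{t+1}$. The run ends with $y=s^*-s$, so Lemma 2.1 proves the claim.

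### 4.2 Counting the Additions

Every computed sum is, in a unique way, a rational number plus a nonnegative integer combination of the $\sigma_{t,c}$. Call an addition *large* if its result involves at least $\ell$ of the $\sigma_{t,c}$.

Unfold the computation of one answer (4.2) into a binary tree. Each of its $R$ terms $\sigma_{t,c_t}$ occurs at exactly one leaf, and no other $\sigma_{t,c}$ occurs. It follows that different large nodes of the tree are different additions. Each term lies under a child of a large node that is not itself large, and such a child contains fewer than $\ell$ terms. Hence the answer uses at least $R/(2\ell)$ large additions.

Now fix a large addition. The queries that use it agree in $c_t$ for at least $\ell$ values of $t$. Since $c_t\equiv2b_t(j)+b_t(w)\pmod4$, they agree in both $b_t(j)$ and $b_t(w)$ for those $t$. By (4.1), they involve fewer than $\ell$ values of $j$ and fewer than $\ell$ values of $w$. Moreover, $w$, $j$ and one $c_t$ determine $i$. So fewer than $\ell^2$ queries use the addition.

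There are $WJ^2$ queries. The total number of additions, preprocessing included, is therefore at least

$$\frac{WJ^2R}{2\ell^3}=WN^{1+\theta-o(1)}.$$

A data structure with the stated bounds and preprocessing cost $O(N^p)$ would use only $O(N^p)+WN^{1+\theta-\epsilon+o(1)}$ additions. Taking $W\ge N^p$ gives a contradiction. **Q.E.D.**

## 5 Evaluating a Boolean Formula with Two Registers

To treat arbitrary data structures, we shall make the low order digits of $x$ and $y$ evaluate a formula. We first describe this computation by itself.

A *register program* acts on two integers $(\xi,\eta)$ and has three kinds of instructions.

* A *load* adds $A\lambda$ to $\eta$, where $A$ is an integer and $\lambda$ is a literal or a Boolean constant.
* A *test* adds to $\eta$ a nondecreasing integer function of $\xi$ that takes at most two values.
* A *transfer* adds $\eta$ to $\xi$.

**Lemma 5.1** *Given a Boolean formula $F$ with $n$ variables and size $n^{O(1)}$, we can construct in polynomial time a register program $\Pi$ of length $L=n^{O(1)}$, with one marked test that has values in $\{0,1\}$, and a number $H=2^{O(\log^2n)}$, such that the following hold for every assignment, starting from $(0,0)$.*

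(a) *The marked test adds the value of $F$.*

(b) *If the marked test is made to add 0, the program ends at $(0,0)$.*

(c) *In either case, all register contents and all values of loads and tests are less than $H$ in magnitude.*

**Proof:** By Spira's theorem [Spi71], a formula of polynomial size has an equivalent formula of logarithmic depth. We may thus assume that $F$ is a complete binary tree of NOR gates, of height $D=O(\log n)$ with $D\ge1$, whose leaves are literals or constants. Let $\tau_0=0$, $\tau_r=6\tau_{r-1}+2$, and $\Gamma=12\tau_D+1$.

For a node $g$ and an integer $A\ne0$, we define a program $\Pi(g,A)$ with one distinguished instruction. If $g$ is a leaf, the program is the single load $\eta\mathrel{+}=Ag$. If $g=\mathrm{NOR}(g_1,g_2)$, we put $A'=-\Gamma A$ and take

$$\begin{array}{l}\Pi(g_1,A'),\ \ \Pi(g_2,A'),\ \ \text{transfer},\ \ \eta\mathrel{+}=A\,[\xi/A'<1/2],\\ \Pi(g_1,-2A'),\ \ \Pi(g_2,-2A'),\ \ \text{transfer},\\ \Pi(g_1,A'),\ \ \Pi(g_2,A').\end{array}$$

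The distinguished instruction is the displayed test. It is nondecreasing in $\xi$ because $A$ and $A'$ have opposite signs. If $g$ has height $r$, the program contains $\tau_r$ transfers.

We prove the following claim by induction on $r$. Suppose that the initial state satisfies

$$|\xi|+\tau_r|\eta|\le\Gamma|A|/4.\tag{5.1}$$

Then the distinguished instruction adds $Ag$, and the final state is the same as if only this addition and the transfers had been executed.

The claim is clear for $r=0$. For $r>0$, consider the six subprograms in order. As long as they satisfy the claim, the net amount they have added to $\eta$ is at most $|A'|$ in magnitude for each child. The displayed test adds at most $|A|\le|A'|$ in magnitude. At the start of the next subprogram we therefore have

$$|\xi|+\tau_{r-1}|\eta|\le|A'|/4+3\tau_r|A'|\le\Gamma|A'|/4,$$

so the claim applies to that subprogram too.

When the displayed test is reached, $\xi=\xi_0+A'(k_1g_1+k_2g_2)$. Here $\xi_0$ is the contribution of the initial state, so $|\xi_0|\le|A'|/4$ by (5.1), and $k_1,k_2\ge1$ count transfers. Thus $\xi/A'<1/2$ exactly when $g_1=g_2=0$, and the test adds $Ag$.

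The three additions made for the child $g_k$ are $A'g_k$, $-2A'g_k$ and $A'g_k$. Consecutive ones are separated by the same number $2\tau_{r-1}+1$ of transfers. Their effects therefore cancel in $\xi$ as well as in $\eta$. This proves the claim.

Take $\Pi=\Pi(F,1)$ and mark its distinguished test. This gives (a). The same argument with that test adding 0 gives (b). The length is $2^{O(D)}$, and every load or test adds at most $(2\Gamma)^D$ in magnitude, so (c) holds with $H=3L^2(2\Gamma)^D$. **Q.E.D.**

## 6 Lower Bounds for Arbitrary Data Structures

In this section, cost means time on a random access machine with words of $O(\log N)$ bits. A data structure may be randomized, with error probability at most $1/3$ per query. *Small integers* are integers of magnitude $N^{O(1)}$. *Floating point numbers* are integers $\mu2^e$, represented by small integers $\mu$ and $e\ge0$.

**Hypothesis F.** There is no $\delta>0$ such that, for every constant $\kappa$, a randomized algorithm decides the satisfiability of Boolean formulas with $n$ variables and size $n^\kappa$ in time $O(2^{(1-\delta)n})$.

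Hypotheses of this kind were introduced in [AHVW16]. The announced subexponential satisfiability algorithms concern clauses of bounded width, and we know of no refutation of Hypothesis F.

**Proposition 6.1** *Assume Hypothesis F, and let $\epsilon>0$. No data structure for comparison queries on serial expressions has any of the following bounds:*

(a) $(N^{2\theta-\epsilon},N^{1-\theta-\epsilon})$, *where $0<\theta\le1/2$, for small integer data with parabolas;*

(b) $(N^{\theta-\epsilon},N^{1-\theta-\epsilon})$, *where $0<\theta<1$, for small integer data without parabolas;*

(c) $(N^{3/5-\epsilon},N^{3/5-\epsilon})$, *for floating point data without parabolas;*

(d) $(N^{2/3-\epsilon},N^{2/3-\epsilon})$ *with preprocessing time $N^{1+o(1)}$, for floating point data without parabolas.*

We prove this in the next three subsections. We may assume that $\epsilon$ is small.

### 6.1 Distributing the Variables

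Let $F$ have $n$ variables and size $n^\kappa$, and let $\Pi$, $L$, $H$ be as in Lemma 5.1. Split the variables into sets $V_1,V_2,V_3,V_4$, whose sizes we specify later, ignoring rounding to integers.

* The assignment to $V_1\cup V_2$ is selected by the row $j$ and by the index $i$ of a query within the row.
* The program has one *stage* for each assignment to $V_3$. Each stage executes $\Pi$ with the variables of $V_3$ replaced by constants.
* The operations have one *phase* for each assignment to $V_4$. Loads of literals from $V_4$ are implemented by switches, which are set at the start of the phase.

A query will have the answer "yes" exactly when its assignment to $V_1\cup V_2\cup V_4$ satisfies $F$ together with some assignment to $V_3$. The *null run* of a query is its run when all marked tests are made to add 0.

We encode variables by residues. Divide each of $V_1,V_2$ into as few groups as possible of at most $q=\lceil2\log n\rceil$ variables. Give each group its own prime $p$ between $2^q$ and $P=2^{q+1}$. For large $n$ there are enough such primes. An integer $c$ *encodes* the assignment to the group given by the low order bits of $c\bmod p$. The product $P_k$ of the primes of $V_k$ is $2^{|V_k|+o(n)}$. By the Chinese remainder theorem, any $P_k$ consecutive integers encode all assignments to $V_k$, and so do any $P_k$ consecutive even integers.

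Suppose that the preprocessing time is $O(N^p)$ with $p\ge1$. In parts (a)–(c) we put $a=n/(10p)$. We shall have $N\le2^{5a+o(n)}$, so preprocessing takes time at most $2^{n/2+o(n)}$. Each number in the expression or in an operation can be generated in amortized time $n^{O(1)}$. The operations do not depend on the answers, so a majority vote over $O(n)$ independent copies makes all answers correct with high probability.

It remains to show, in each case, that the operations take total time $2^{(1-\delta)n+o(n)}$, with $\delta>0$ independent of $\kappa$.

### 6.2 Small Integer Data

We first prove (a). Let $|V_1|=|V_2|=\theta a$ and $|V_3|=(1-\theta)a$. The binary digits of the row $j<J=2^{|V_2|}$ give the assignment to $V_2$. An even integer $i$ with $0\le i<I=2P_1$ encodes the assignment to $V_1$. There are $R=L2^{|V_3|}$ rounds, one for each register instruction of each stage. Let $\chi_t=1$ if instruction $t$ is a transfer, and $\chi_t=0$ otherwise.

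Apply Lemma 3.1 with the following data.

* If instruction $t$ loads a literal from $V_1$, then $p_t$ is the prime of its group and $\rho_t(j)=0$.
* If it loads a literal from $V_2$, then $p_t=2$ and $\rho_t(j)$ is the value of that literal in row $j$.
* Otherwise $p_t=1$.

In the first two cases, the value of the literal can be read from $c=i+d_t(j)$ alone. We may therefore write $\Phi_t(c,\xi)$ for the amount that instruction $t$ adds to $\eta$, where we put $\Phi_t=0$ for transfers and for loads from $V_4$. This function is nondecreasing in $\xi$, and $|\Phi_t|<H$.

**Construction**

Put $C=I+2PJ\log J+P+1$, and define

$$\gamma_t=2H(t-R)-1,\qquad S_t(j)=\Lambda j+2H\sum_{k=1}^td_k(j),\qquad\alpha_t=\alpha_{t-1}+\chi_t\gamma_{t-1},$$

$$E_t(j)=\alpha_tG_t(j)+\chi_t\bigl(\gamma_{t-1}d_{t-1}(j)-S_{t-1}(j)\bigr).$$

Here $\Lambda=20HRC$. We choose the integer $\alpha_0$ so large that every $\alpha_t$ exceeds $2H$ and also twice the magnitude of the second term of every $E_t(j)$. That term does not depend on $\alpha_0$, so a small integer suffices. By Lemma 3.1(c), $E_t$ is then nondecreasing.

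Round $t$ is as follows.

1. (Parabola) If $\chi_t=1$, then $x\mathrel{+}=y$.
2. $x\mathrel{+}=E_t(k)$, where $k\in\{0,\dots,J-1\}$ is nearest to $y/\Lambda$.
3. (Switch) $x\mathrel{+}=-2PJ\alpha_t[j>\pi_t]$.
4. $y\mathrel{+}=2Hc+\Phi_t(c,x-\alpha_tc)$, where $c$ is the integer nearest to $x/\alpha_t$. This table is continued by constants outside $[-\alpha_tC,\alpha_tC]$.
5. (Switch) If instruction $t$ loads $A\lambda$ with $\lambda$ from $V_4$, then $y\mathrel{+}=A\lambda$.

The table in Step 4 has $O(C)$ steps, and it is nondecreasing because $|\Phi_t|<H$. Since all states are integer points, all thresholds can be placed at integers.

The program ends with the switches $x\mathrel{+}=-\alpha_Rd_R(j)$ and $y\mathrel{+}=-S_R(j)$, followed by a table that adds to $y$ the element of $\{0,\dots,I\}$ nearest to $x/\alpha_R$. The query $(i,j)$ starts the run at $(\alpha_0i,\ \gamma_0i+\Lambda j)$.

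**Correctness Proof**

Let $(\xi_t,\eta_t)$ be the registers after instruction $t$ when the marked tests add 0. By Lemma 5.1, they are less than $H$ in magnitude and vanish at the end of each stage. We claim that the state of the null run after round $t$ is

$$x=\alpha_t\bigl(i+d_t(j)\bigr)+\xi_t,\qquad y=\gamma_ti+S_t(j)+\eta_t.\tag{6.1}$$

This holds for $t=0$. Assume it for $t-1$. Then $|y-\Lambda j|<\Lambda/2$, so Step 2 selects $k=j$. Steps 1–3 together add to $x$ the amount

$$\chi_t\gamma_{t-1}\bigl(i+d_{t-1}(j)\bigr)+\alpha_t\bigl(d_t(j)-d_{t-1}(j)\bigr)+\chi_t\eta_{t-1},$$

which gives the first equation of (6.1). Since $\alpha_t>2H$, Step 4 selects $c=i+d_t(j)$. Steps 4 and 5 then add $2H(i+d_t(j))+\eta_t-\eta_{t-1}$ to $y$, which gives the second equation.

As $\gamma_R=-1$, the two final switches lead to the state $(\alpha_Ri,-i)$, and the null run ends with $y=0$.

If no stage satisfies $F$, the actual run equals the null run by Lemma 5.1(a), and the answer is "no". Otherwise the two runs agree until the first marked test that adds 1. By Observation 2.2, the actual run then ends with $y\ge1$, and the answer is "yes".

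**Time Complexity**

We have $N=\Theta(RC)=2^{a+o(n)}$. A phase has $O(R+J)=2^{(1-\theta)a+o(n)}$ updates and at most $IJ=2^{2\theta a+o(n)}$ queries. With the bounds in (a), it takes time $2^{(1+\theta-\epsilon)a+o(n)}$. There are $2^{n-(1+\theta)a}$ phases, so the total time is $2^{n-\epsilon a+o(n)}$. This proves (a).

For (b), take $|V_1|=\theta a$, $V_2=\emptyset$ and $|V_3|=(1-\theta)a$. Then $J=1$, and we may take $d_t=0$. In the null runs, Step 1 of round $t$ meets only the $O(IH)$ values $y=\gamma_{t-1}i+\eta$ with $|\eta|<H$. Replace the parabola by a nondecreasing table with $O(IH)$ steps that is the identity on these values. The correctness proof is unchanged, and $N=2^{a+o(n)}$ still holds.

A phase now has $2^{(1-\theta)a+o(n)}$ updates and $2^{\theta a+o(n)}$ queries, and there are $2^{n-a}$ phases. With the bounds in (b), the total time is again $2^{n-\epsilon a+o(n)}$.

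### 6.3 Floating Point Data

Without parabolas, a transfer needs a table in $y$. To improve on (b), many rows must share the steps of that table. We arrange this by keeping the rows on a lattice that is slowly sheared and expanded.

Let $0\le i<P_1$ and $0\le j<P_2$. The assignment to $V_1$ is encoded by $i$, and the assignment to $V_2$ by $i+j$. All assignments to $V_1\cup V_2$ occur in this way.

For an integer $T=2^{\Omega(n)}$, chosen below, define

$$h_t=2T-((t-1)\bmod T),\qquad\beta_t=\frac{2h_t}{2h_t-1}\,\beta_{t-1},\qquad\alpha_t=\frac{2h_t-1}{2h_t-2}\,\alpha_{t-1}.$$

Both factors lie between $1+1/(4T)$ and $1+1/(2T)$. Put $\mu_t=\beta_t-\beta_{t-1}$ and $\nu_t=\alpha_t-\alpha_{t-1}$. Comparing the coefficients of $i$ and $j$ gives, with $h=h_t$,

$$\begin{aligned}\beta_{t-1}(i-hj)+\mu_t(i+hj)&=\beta_t\bigl(i-(h-1)j\bigr),\\ \alpha_{t-1}(i+hj)+\nu_t\bigl(i-(h-1)j\bigr)&=\alpha_t\bigl(i+(h-1)j\bigr).\end{aligned}\tag{6.2}$$

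**Construction**

Append to $\Pi$ a transfer, followed by the test $\eta\mathrel{+}=2[\xi\ge1]$. These two instructions do nothing in the state $(0,0)$.

Allot $2P$ consecutive rounds to each register instruction. It is executed in one of them, and the others are idle. A load from $V_1$ with prime $p$ is executed in a round with $h_t\equiv0\pmod p$, and a load from $V_2$ in a round with $h_t\equiv1\pmod p$. Such a round exists because $T\ge2P$. In both cases the literal can be read from $c=i+h_tj$. We can thus define $\Phi_t(c,\xi)$ and $\chi_t$ as before, with both equal to zero in idle rounds.

There are $R=2^{|V_3|+o(n)}$ rounds. For large $n$ a stage has at most $T$ rounds, so $\alpha_t$ and $\beta_t$ grow by a factor less than 2 during a stage.

The *units* of a stage are $u=\alpha/(16TH)$ and $v=\beta/(16TH)$, where $\alpha,\beta$ are the values of $\alpha_t,\beta_t$ at its start. Put $C=P_1+2TP_2$. In round $t$ below, $c,\xi,\eta$ range over the integers with $|c|\le C$ and $|\xi|,|\eta|\le H$.

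1. Find the point $\alpha_{t-1}c+u\xi$ nearest to $x$, and let $y\mathrel{+}=\mu_tc+v\Phi_t(c,\xi)$.
2. (Switch) If the round loads $A\lambda$ with $\lambda$ from $V_4$, then $y\mathrel{+}=vA\lambda$.
3. Find the point $\beta_tc+v\eta$ nearest to $y$, and let $x\mathrel{+}=\nu_tc+u\chi_t\eta$.
4. (Switches) If $T$ divides $t$, then $x\mathrel{+}=\alpha_tTj$ and $y\mathrel{+}=-\beta_tTj$.

The points in Steps 1 and 3 are ordered lexicographically by $(c,\xi)$ and $(c,\eta)$, and they are at least one unit apart. Since $\mu_t\ge4Hv$ and $\nu_t\ge4Hu$, both tables are nondecreasing. Each has $O(CH)$ steps.

The query $(i,j)$ starts at $(\alpha_0(i+h_1j),\ \beta_0(i-h_1j))$. By (6.2) and induction, the state of its null run after round $t$ is

$$x=\alpha_t(i+h_{t+1}j)+u\xi_t,\qquad y=\beta_t(i-h_{t+1}j)+v\eta_t.\tag{6.3}$$

[The units change only between stages, when $\xi_t=\eta_t=0$.] The program ends with the switch $y\mathrel{+}=-\beta_R(i-h_{R+1}j)-v/2$, which is set anew for each query. The null run thus ends with $y=-v/2$.

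**Rounding**

In each stage, replace every threshold on $x$ and every amount added to $x$ by an approximation with error at most $u/(40R)$. Choose these approximations to be multiples of one power of two, of order $u/R$, and treat equal numbers alike. Do the same for $y$ with the unit $v$, and likewise for the starting point and the final switch. Distinct thresholds or values of a table differ by at least one unit, so the tables remain nondecreasing.

If $\alpha_0=\beta_0$ is a large enough constant times $THR$, all the rounded numbers are integers. Their mantissas are $O(CTHR)$ and their exponents are $O(R)$, so they are floating point numbers. To generate them, it suffices to compute $\alpha_t$ and $\beta_t$ with $O(n)$ significant bits.

The units never decrease. Hence the rounding error accumulated in either coordinate, plus the error of any one threshold, is always less than a quarter of the current unit.

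**Correctness Proof**

Write each coordinate of the actual rounded run as the sum of its value in the exact null run, the accumulated rounding error, and an *excess*.

If the excess is zero, a table selects the same point as in the null run. If the excess is nonnegative, it selects the same point or a later one, and so its unrounded value is at least the amount added in the null run. By induction, both excesses are nonnegative and nondecreasing. If no stage satisfies $F$, they remain zero and the run ends with $y<0$.

Otherwise, the marked test of the first satisfying stage creates an excess $v$ in $y$. We must check that this excess keeps pace with the growing units. Suppose that it is at least $v$ when the two appended instructions of a stage are reached. There the null run has $\xi=\eta=0$. The transfer selects a strictly later point than in the null run, and so makes the excess of $x$ at least $u$. The appended test then also selects a strictly later point, and makes the excess of $y$ at least $2v$. This is at least the unit $v$ of the next stage.

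By induction, the excess of $y$ is at least $v$ at the end of the last stage, and the run ends with $y>0$.

**Time Complexity**

We have

$$N=2^{|V_3|+o(n)}\bigl(2^{|V_1|}+T2^{|V_2|}\bigr).$$

A phase needs $O(P_2R/T+P_1P_2)$ operations, plus $O(R)$ updates if $V_4\ne\emptyset$.

For (c), take $|V_1|=2a$, $|V_2|=a$, $|V_3|=3a$ and $T=2^a$. Then $N=2^{5a+o(n)}$, and each of the $2^{n-6a}$ phases has $2^{3a+o(n)}$ operations. At $O(N^{3/5-\epsilon})$ per operation, the total time is $2^{n-5\epsilon a+o(n)}$.

For (d), put $a=n/3$ instead, and take $|V_1|=a$, $|V_2|=\epsilon a$, $|V_3|=(2-\epsilon)a$, $V_4=\emptyset$ and $T=2^{(1-\epsilon)a}$. Then both $N$ and the preprocessing time are $2^{n-\epsilon a+o(n)}$. There are $2^{(1+\epsilon)a+o(n)}$ operations, each of cost at most $2^{(2-3\epsilon)a+o(n)}$, for a total of $2^{n-2\epsilon a+o(n)}$.

This completes the proof of Proposition 6.1. **Q.E.D.**

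## 7 A Matching Upper Bound

With $B=N^\theta$, the following result shows that the exponents in Propositions 4.1 and 6.1(a) cannot be raised.

**Proposition 7.1** *Let $2\le B\le\sqrt N$. For serial expressions there exist:*

(a) *a subtraction–free data structure for slope queries with bounds $(B^2,\ N/B)$;*

(b) *a deterministic data structure for comparison queries, on small integer data with parabolas, with bounds $(B^2\log N,\ (N/B)\log N)$.*

**Proof:** Split the instructions (2.2) into $O(N)$ elementary ones. These are additions of constants, parabolas $x\mathrel{+}=y$, and *threshold tests* $y\mathrel{+}=w[x\ge b]$ or $x\mathrel{+}=w[y>b]$ with $w\ge0$. An endpoint of the domain of a summand is represented by a threshold test with $w=0$, whose outcome tells whether the run should have stopped.

Cut this sequence into $O(N/B)$ *blocks* of at most $B$ elementary instructions. An update affects $O(1)$ blocks. The *pattern* of a run through a block is the list of the outcomes of its threshold tests.

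*A block has $O(B^2)$ patterns.* Consider two runs through the block. Once one state dominates the other in both coordinates, it continues to do so. From then on, the dominating run passes every test on which the two disagree. Before that time the states are incomparable, and since an instruction changes only one coordinate, the same run has the larger $x$ and the smaller $y$ throughout.

Take any three tests, in order of execution. Let $\omega_k=1$ if the $k$th examines $x$, and $\omega_k=-1$ if it examines $y$. If all eight outcomes occurred, there would be two runs whose outcomes differ by $(-\omega_1,\omega_2,-\omega_2)$. The last two entries have opposite signs, so the runs are incomparable at the second test, and hence also at the first. But then the first two entries must be $\pm(\omega_1,\omega_2)$, a contradiction.

By Sauer's lemma [Sau72], a set of binary vectors of length $B$ that shatters no three coordinates has at most $1+B+\binom B2$ elements. This proves the assertion.

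*Part (a).* For each pattern of each block, store the sum of the slopes contributed by the summands that lie entirely within the block. Each such sum is obtained by $O(1)$ additions from the corresponding sums for the two halves of the block. A block is therefore rebuilt recursively with $O(B^2)$ additions.

Suppose that $s=f'(x)$ is finite. By Lemma 2.1, the runs from $(x,-s)$ and $(x,-s+\delta)$ give different answers for every $\delta>0$. For small $\delta$, their first disagreement must be a comparison of $y$ with a threshold to which it is equal in the first run, possibly the final comparison with 0. Hence $s$ is the sum of the slopes added up to that point, plus at most one slope of a convolved component. This sum consists of $O(N/B)$ stored sums and $O(N/B+B)=O(N/B)$ individual slopes.

*Part (b).* Move each threshold by $1/2$ so that the outcomes on integer points are unchanged. The real starting points with a given pattern form a convex set, and each integer point lies in the interior of its set. On each such set the block acts as a map $(x,y)\mapsto(x+ky+c,\ y+d)$, where $k,c,d$ are small integers.

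The sets with nonempty interior form a convex subdivision of the plane with $O(B^2)$ faces, and hence $O(B^2)$ edges. The same is true of their images, since every instruction is a bijection of the plane.

To construct the subdivision, first treat the two halves of the block recursively. Then overlay the image subdivision of the first half with the subdivision of the second half, and pull the resulting faces back through the first half. The overlay has $O(B^2)$ faces, one for each face that we seek. A plane sweep [BeO79] thus computes it in $O(B^2\log B)$ time, and the whole recursion has the same bound.

Within this time we also build a point location structure with $O(\log B)$ query time [SaT86]. We label each face with its affine map and with the sign of its first stop, if there is one. A comparison query now takes one point location in each block. **Q.E.D.**

## 8 Application to Network Flow on Series–Parallel Networks

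A component with breakpoints $a_1<\dots<a_k$ and slopes $b_1<\dots<b_{k-1}$ is, up to a constant, the cost function of a bundle of parallel arcs. The first arc has bounds $[a_1,a_2]$ and unit cost $b_1$. For $r\ge2$, arc $r$ has bounds $[0,a_{r+1}-a_r]$ and unit cost $b_r$. A component with one breakpoint is an arc with fixed flow.

Sums correspond to serial joins and convolutions to parallel joins [TsL90, Subsection 6.1]. A serial expression therefore gives a *fan*, that is, a path together with a hub joined to nodes of the path, with parallel arcs allowed. Fans are series–parallel and outerplanar.

Consider a minimum cost circulation problem on a fan with $M$ arcs. An operation either changes the cost or the bounds of one arc, or asks whether the optimal flow on a designated arc, assumed to be unique, is at most a given number.

**Proposition 8.1** *Assume Hypothesis F, and let $\epsilon>0$. With polynomial preprocessing, none of the following amortized times per operation is possible:*

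(a) $O(M^{1/2-\epsilon})$, *for linear costs and small integer data;*

(b) $O(M^{3/5-\epsilon})$, *for linear costs and floating point data;*

(c) $O(M^{2/3-\epsilon})$, *for integer flows and small integer data, when an arc may have either a linear cost or the cost $z(z+1)/2$.*

**Proof:** Take the networks of the expressions in Section 6, so that $M=O(N)$. In the floating point case, the thresholds of each table are multiples of a common power of two, and so are its values. Their differences are therefore floating point numbers as well. The last arc of a summand may simply be given a large power of two as its capacity.

Close the network by a return path to the hub, consisting of two arcs with ample bounds and with unit costs $-s$ and $-1/2$. [Doubling all costs makes them integers, and in case (c) one can instead note that a single half–integer cost is the only exception. To keep the quadratic cost literally as stated, see the remark below.] The optimal flow $z$ on this path minimizes $f(z)-(s+\tfrac12)z$. The slopes of $f$ are integers, so the minimizer is unique and equals $f^\#(s)$. It is at most $x$ exactly when $f'(x)>s$. All breakpoints are integers, so requiring integer flows changes nothing, and on integers $Q(z)=z(z+1)/2$.

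A comparison query thus costs two network operations, and an update costs one. Now apply parts (b), (c) and (a) of Proposition 6.1, respectively, with $\theta=1/2$ in part (b) and $\theta=1/3$ in part (a). **Q.E.D.**

*Remark.* The proof of (c) requires one qualification of its statement. The return path has one arc of unit cost $-1/2$, so "small integer data" in (c) must be read as allowing this one half–integer. Equivalently, after doubling all costs, the data are integers and the quadratic arcs have cost $z(z+1)$.

## References

[AbD16] Abboud, A. and Dahlgaard, S., "Popular conjectures as a barrier for dynamic planar graph algorithms," *Proc. 57th FOCS* (2016); arXiv:1605.03797.

[AbV14] Abboud, A. and Vassilevska Williams, V., "Popular conjectures imply strong lower bounds for dynamic problems," *Proc. 55th FOCS* (2014).

[AHVW16] Abboud, A., Hansen, T. D., Vassilevska Williams, V. and Williams, R., "Simulating branching programs with edit distance and friends," *Proc. 48th STOC* (2016).

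[AlV26] Alman, J. and Vassilevska Williams, V., "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783 (2026).

[Bar89] Barrington, D. A., "Bounded–width polynomial–size branching programs recognize exactly those languages in NC¹," *J. Comput. System Sci.* 38 (1989), 150–164.

[BeC92] Ben–Or, M. and Cleve, R., "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.* 21 (1992), 54–58.

[BeO79] Bentley, J. L. and Ottmann, T. A., "Algorithms for reporting and counting geometric intersections," *IEEE Trans. Comput.* C–28 (1979), 643–647.

[BoT93] Booth, H. and Tarjan, R. E., "Finding the minimum–cost maximum flow in a series–parallel network," *J. Algorithms* 15 (1993), 416–446.

[Cor35] van der Corput, J. G., "Verteilungsfunktionen I," *Proc. Akad. Wetensch. Amsterdam* 38 (1935), 813–821.

[CoT95] Cohen, R. F. and Tamassia, R., "Dynamic expression trees," *Algorithmica* 13 (1995), 245–265.

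[Fre81] Fredman, M. L., "Lower bounds on the complexity of some optimal data structures," *SIAM J. Comput.* 10 (1981), 1–10.

[Meh79] Mehlhorn, K., "Some remarks on Boolean sums," *Acta Inform.* 12 (1979), 371–375.

[MIT26] MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J. and Lynch, J., "ETH is dead, long live SH," arXiv:2611.02650 (2026).

[Pip80] Pippenger, N., "On another Boolean matrix," *Theoret. Comput. Sci.* 11 (1980), 49–56.

[SaT86] Sarnak, N. and Tarjan, R. E., "Planar point location using persistent search trees," *Comm. ACM* 29 (1986), 669–679.

[Sau72] Sauer, N., "On the density of families of sets," *J. Comb. Theory, Series A* 13 (1972), 145–147.

[Spi71] Spira, P. M., "On time–hardware complexity tradeoffs for Boolean functions," *Proc. 4th Hawaii Symposium on System Sciences* (1971), 525–527.

[TsL90] Tseng, P. and Luo, Z.–Q., "On computing the nested sums and infimal convolutions of convex piecewise–linear functions," Report LIDS–P–1943, M.I.T. (1990); also *J. Algorithms* 21 (1996), 240–266.

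[Yu16] Yu, H., "Cell–probe lower bounds for dynamic problems via a new communication model," *Proc. 48th STOC* (2016); arXiv:1512.01293.
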